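\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Fast Rates for Sparse Oblique Trees\\ in Time Almost Linear in the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oblique splits enlarge the class of functions that greedy trees can learn, but they are expensive to find. Under Sufficient Impurity Decrease (SID) with contraction factor $\alpha_0$ and $s_0$-sparse splits, \citet{chi2025} proved that a tree built from random directions has risk $n^{-\phi/2+o(1)}$, where $\phi=\log(1/\alpha_0)/\log(2/\alpha_0)$. For $p$ continuous features, that guarantee uses more than $\binom{p}{s_0}n^{s_0/2+1}$ sampled directions. We improve both the rate and the cost. First, the same trees attain the rate $(\log n/n)^{\phi}$ after a sufficiently long search, which doubles the exponent. Second, we introduce a sampler that adapts its directions to the shape of the node. When the feature density is bounded above and below, it attains the fast rate with $\binom{p}{s_0}n^{o(1)}$ directions per node and $\binom{p}{s_0}n^{1+o(1)}$ operations in total. Thus the exponent of $n$ in the cost does not depend on $s_0$. Third, some adaptation is necessary: if the directions are drawn without reference to the data, then $n^{\Omega(s_0)}$ of them are needed, however the tree is fitted.
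\end{abstract}

\section{Introduction}

A regression tree cuts the feature space into cells and averages the response in each cell. Ordinary trees cut along one feature at a time. Oblique trees cut along linear combinations of features, which lets them detect boundaries and interactions that no single feature reveals. The price is a difficult search at every node. Implementations such as Forest-RC \citep{breiman2001} and SPORF \citep{tomita2020} therefore try a number of randomly drawn sparse directions and keep the best one.

\citet{chi2025} analyzed the accuracy and the cost of such a search in high dimensions. The assumption there is Sufficient Impurity Decrease (SID): in every cell, some split on at most $s_0$ features leaves at most a fraction $\alpha_0<1$ of the variance of the regression function. The estimator is the progressive tree, which is regrown repeatedly from its previous splits and a new batch of random directions. For $n$ observations, $p$ continuous features and a resolution $\iota>0$, the main theorem of that paper (its Section~3.2) gives a tree of depth $H$ with
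\begin{equation}\label{eq:old}
\text{risk}\ \lesssim\ \alpha_0^H+2^H(n^{-1/2}+\iota)
\qquad\text{after}\qquad
n2^H\binom{p}{s_0}\iota^{-s_0}\ \text{ sampled directions},
\end{equation}
up to logarithmic factors. The best rate available from \eqref{eq:old} is $n^{-\phi/2}$, where
\[
\phi=\frac{\log(1/\alpha_0)}{\log(2/\alpha_0)}\in(0,1).
\]
Two questions are left open there. One is whether oblique trees attain the rate $n^{-\phi}$ that \citet{mazumder2023} proved for orthogonal splits. The other is whether SID rates can be obtained by a faster algorithm. We answer both affirmatively.

Our first contribution is statistical. We replace $2^Hn^{-1/2}$ in \eqref{eq:old} by $2^Hs\log(np)/n$, where $s\ge s_0$ is the sparsity allowed in the splits. This holds for the unmodified progressive tree, under weaker assumptions than before. The same analysis removes the factor $n2^H/\iota$ from the number of directions.

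Our second and main contribution is computational. With uniformly drawn directions, the fast rate still calls for a polynomially small resolution, and hence for $n^{\Theta(s_0)}$ directions. However, a direction only needs to be roughly correct in a coordinate system that makes the smaller child of the best split round. We show that an adequate coordinate system is determined by a few facets of the node, together with a rough scale for each. There are so few of them that they can be guessed at random. For densities bounded above and below, this gives
\begin{equation}\label{eq:new}
\text{risk}\ \lesssim\ \Big(\frac{\log n}{n}\Big)^{\phi}
\qquad\text{after}\qquad
\binom{p}{s_0}\exp\big\{O(\sqrt{\log n\log\log n})\big\}\ \text{ directions per node}.
\end{equation}
The tree is still greedy, and its splits are still $s$-sparse. Only the distribution of the candidate directions changes.

Our third contribution is a lower bound. If the directions are drawn without reference to the data, a tree with at most $n$ leaves needs at least $n^{\phi^2s_0/6-1}$ of them to attain the rate in \eqref{eq:new} over the SID class. Hence \eqref{eq:new} cannot be obtained by a sharper analysis of the existing sampler.

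Section~\ref{sec:alg} defines the trees and the samplers. Section~\ref{sec:analysis} states the results, of which Theorem~\ref{thm:main} and Corollary~\ref{cor:main} are the main ones. Section~\ref{sec:disc} discusses what remains open. The appendices contain all proofs.

\subsection{Related work}

SID was introduced by \citet{chi2022} for orthogonal splits. In that setting, \citet{mazumder2023} obtained a high-probability bound of order $\alpha_0^H+2^HH^2\log(np)/n$ for densities bounded above and below. The exponent $\phi$ is theirs. \citet{xu2026} proved density-free concentration bounds for the square root of the impurity decrease and used SID to obtain pointwise rates, again for orthogonal splits. Exhaustive search is cheap in these works, so the computational question does not arise.

For oblique splits, the closest work is \citet{chi2025}. We take from it the sparse SID condition, the progressive tree and the memory transfer argument. \citet{blum2023} proved consistency of randomized trees, including bivariate oblique trees, assuming that the random candidates decrease the impurity with sufficient probability. Here that probability is the quantity to be bounded. \citet{cattaneo2024} obtained logarithmic rates for ridge expansions without SID. On worst-case point sets, finding an optimal oblique split is closely related to maximizing halfspace discrepancy; see \citet{matheny2021} for algorithms and \citet{munteanu2026} for hardness results. We do not solve that problem, since SID only requires an approximately optimal split under a regular design.

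Several of our tools are borrowed. The estimation bound uses offset symmetrization \citep{liang2015}. Comparing a cap of a convex body with an ellipsoid is standard in the theory of Macbeath regions \citep{barany1988,arya2017}, and our ellipsoids are variants of those of \citet{dikin1967}. We select facets by the determinant argument of online row sampling \citep{cohen2020,woodruff2022}, and we use bases of maximal volume as in \citet{awerbuch2008}. Our union bound over nodes is a compression argument \citep{littlestone1986}. To our knowledge, the adapted sampler, its approximation guarantee and the resulting almost linear cost are new.

\subsection{Notation}

We write $\#A$ for cardinality, $A\triangle A'$ for symmetric difference and $\log$ for the natural logarithm. Let $\mathcal J(s)$ be the set of unit vectors in $\R^p$ with at most $s$ nonzero coordinates, and let $e_1,\dots,e_p$ be the coordinate vectors. For $I\subseteq\{1,\dots,p\}$, we identify $\R^I$ with the vectors supported in $I$. For a positive definite matrix $G$, put $\norm{y}_G=(y^\top Gy)^{1/2}$. The letter $C$ denotes a universal constant that may change from line to line. Throughout, $n\ge2$, $H\ge1$ and $1\le s_0\le s\le p$, and all selection rules are measurable.

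\section{Optimization of oblique splits via adapted directions}\label{sec:alg}

Let $(\X,Y),(\X_1,Y_1),\dots,(\X_n,Y_n)$ be i.i.d., with $\X\in[0,1]^p$ and $|Y|\le M$. Let $\mu$ be the law of $\X$, let $m(x)=\E(Y\mid\X=x)$, and let $\norm{\cdot}_\mu$ be the norm of $L^2(\mu)$. The noise $Y-m(\X)$ need not be independent of $\X$.

\subsection{Population impurity of oblique splits}

A split $(w,c)\in\mathcal J(s)\times\R$ divides a set $\bt$ into the children $\bt\cap\{w^\top x>c\}$ and $\bt\cap\{w^\top x\le c\}$. A \emph{node of depth $h$} is obtained from $[0,1]^p$ by $h$ successive splits, keeping one child each time. We regard these $h$ splits as part of the description of the node. Define
\[
V(\bt)=\min_{a\in\R}\int_{\bt}(m-a)^2\,d\mu,\qquad
V(\bt;w,c)=V(\bt\cap\{w^\top x>c\})+V(\bt\cap\{w^\top x\le c\}),
\]
and $V(\bt;w)=\inf_cV(\bt;w,c)$. The minimizing constant can be taken in $[-M,M]$, and $V(\bt;w)\le V(\bt)$ for every $w$.

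\subsection{Sample algorithm}

Consider a tree of depth $H$ with $s$-sparse splits, and let $\widehat N_h$ be its $2^h$ nodes of depth $h$. Let $\widehat m_h$ equal the average response on each node of $\widehat N_h$, and zero on nodes without observations. Suppose that each internal node $\bt$ is given a nonempty set $\mathcal U(\bt)\subseteq\mathcal J(s)$ of directions. The tree is \emph{greedy over $\mathcal U$} if the split at each internal node $\bt$ minimizes the residual sum of squares of the two children over
\[
\{(u,u^\top\X_i):u\in\mathcal U(\bt),\ 1\le i\le n\}.
\]
The \emph{ideal tree} is greedy over $\mathcal U(\bt)=\mathcal J(s)$.

\subsection{Uniform and adapted sampling of directions}

A sampler turns a node $\bt$ and a random seed $\zeta$ into a direction $u(\bt,\zeta)\in\mathcal J(s)$. The seed is a sequence of independent uniform variables that drives all the draws below. Both samplers first draw a size uniformly from $\{1,\dots,s\}$. They then draw a uniform subset $J\subseteq\{1,\dots,p\}$ of that size, and a uniform point $\xi$ on the unit sphere of $\R^J$.

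The \emph{uniform sampler} returns $\xi$ and ignores the node. This is the sampling scheme of \citet{chi2025}.

The \emph{adapted sampler} uses the directions $w_1,\dots,w_h$ of the splits that define $\bt$. Let $I$ be the union of $J$ and the supports of $w_1,\dots,w_h$. Independently of $\xi$, it proceeds as follows.
\begin{enumerate}
\item[(i)] Draw an integer $r\ge0$ with probability $2^{-r-1}$.
\item[(ii)] Independently for $l=1,\dots,r$, draw $a_l$ uniformly from the list $w_1,\dots,w_h,(e_j)_{j\in I}$, and draw an integer $j_l\ge0$ with $\Pp(j_l=j)=1/\{(j+1)(j+2)\}$.
\item[(iii)] Form the matrix $G=\mathrm{Id}+\sum_{l=1}^r4^{j_l}a_la_l^\top$ on $\R^I$, and let $Q$ be the $J\times J$ block of $G^{-1}$. Return $Q^{-1/2}\xi$, rescaled to unit length.
\end{enumerate}
The matrix $G$ is a guess that the child to be cut off has width about $2^{-j_l}$ in the direction $a_l$. When $r=0$ the two samplers agree. The only parameter of either sampler is $s$.

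\subsection{Iterative refinement and memory transfer}

Draw independent seeds $\zeta_1,\dots,\zeta_B$, independently of the data. At a node $\bt$, the \emph{label} $(q,i)$ stands for the split with direction $u=u(\bt,\zeta_q)$ and threshold $u^\top\X_i$. The \emph{one-shot tree} chooses a best label at each node among all $Bn$ labels. It is greedy over
\[
\mathcal U_B(\bt)=\{u(\bt,\zeta_q):1\le q\le B\}.
\]
The \emph{progressive tree} starts from $\mathcal S^{(0)}=\emptyset$. At iteration $l=1,\dots,b$, it draws an independent uniform subset $S_l\subseteq\{1,\dots,B\}$ of a fixed size $\#S$. It grows a tree of depth $H$ from the labels in $\mathcal S^{(l-1)}\cup(S_l\times\{1,\dots,n\})$, and stores the labels used as $\mathcal S^{(l)}$. The output is the last tree. With the uniform sampler, a label denotes the same split at every node, so this is the algorithm of \citet{chi2025} with $B<\infty$.

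\begin{condition}[Ties]\label{cond:ties}
One of the following holds.
\textnormal{(a)} Ties are resolved by an ordering of the labels that may depend on the node and the data, but not on the iteration.
\textnormal{(b)} The sampler is uniform, ties are resolved at random, and two splits tie at a node only if they divide its observations into the same two groups.
\end{condition}

Part (b) is the assumption of \citet{chi2025}. Part (a) can always be arranged and does not restrict the data.

\begin{proposition}\label{prop:memory}
Assume Condition~\ref{cond:ties} and
\begin{equation}\label{eq:b}
b\ge H\Big\lceil\frac{B}{\#S}\log(2^Hn)\Big\rceil .
\end{equation}
Given the data and the seeds, the progressive tree is greedy over $\mathcal U_B$ with probability at least $1-1/n$.
\end{proposition}

The proof is in Appendix~\ref{pf:memory}. It uses the fact that all nodes of one level, and all thresholds of one direction, are searched simultaneously.

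\section{Analysis of the oblique trees}\label{sec:analysis}

\subsection{Estimation variance of one level of splits}

We treat a whole level of the tree as a single least squares problem. This yields an inequality with leading constant one, which can be iterated without weakening the contraction.

\begin{theorem}\label{thm:level}
Let $\mathcal G$ be an event on which a tree with $s$-sparse splits is greedy over $\mathcal U$. The sets $\mathcal U(\bt)$ may depend on the data in any way. For $0\le h<H$,
\[
\Big(\E\big[\one_{\mathcal G}\norm{\widehat m_{h+1}-m}_\mu^2\big]\Big)^{1/2}
\le
\Big(\E\Big[\one_{\mathcal G}\sum_{\bt\in\widehat N_h}\inf_{u\in\mathcal U(\bt)}V(\bt;u)\Big]\Big)^{1/2}
+CM\sqrt{\frac{2^hs\log(np)}{n}} .
\]
\end{theorem}

No assumption on $\mu$ is needed. The proof is in Appendix~\ref{pf:level}.

\subsection{Approximation of oblique splits by adapted directions}

Let $\kappa\ge1$. We call a probability measure $\nu$ on $[0,1]^p$ \emph{$\kappa$-regular} if each marginal $\nu_I$ has a Lebesgue density $\varrho_I$ such that
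\begin{equation}\label{eq:regular}
\varrho_I(z+\theta(x-z))\ge\theta^{(\kappa-1)\#I}\varrho_I(x)
\qquad\text{for all }x,z\in[0,1]^I,\ 0<\theta\le1 .
\end{equation}
The main case is Lebesgue measure, which is $1$-regular. The extra generality admits dependent designs whose densities are not bounded uniformly in $p$.

\begin{example}\label{ex:design}
If $\nu$ has a density $\varrho$ with $|\log\varrho(x)-\log\varrho(y)|\le L_0\norm{x-y}_1$, then $\nu$ is $(1+L_0)$-regular. For instance, $\varrho(x)\propto\exp(\sum_{j<p}x_jx_{j+1})$ is $3$-regular for every $p$.
\end{example}

For $L>1$, define
\[
\Gamma(L)=\min\big\{\exp\big(4\sqrt{s_0L\log L}\big),\ L^{4p}\big\}.
\]

\begin{theorem}\label{thm:cap}
Let $\nu$ be $\kappa$-regular and let $v,\eta\in(0,1]$. Fix a node $\bt$ of depth less than $H$ and a split $(w,c)\in\mathcal J(s_0)\times\R$ such that $A=\bt\cap\{w^\top x>c\}$ has $\nu(A)\ge v$. Put $L=\log(1/v)+24\kappa sH$. With probability at least
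\[
\Big[4s\binom{p}{s_0}\Gamma(L)\Big]^{-1}\Big(\frac{\eta}{L^3}\Big)^{s_0-1},
\]
the direction $u$ returned by the adapted sampler at $\bt$ admits a threshold $c'$ with
\[
\nu\big(A\,\triangle\,(\bt\cap\{u^\top x>c'\})\big)\le\eta\,\nu(A).
\]
\end{theorem}

The error is measured relative to the mass of $A$, and nothing is assumed about the shape of the node or the balance of the split. The mass of $A$ affects the success probability only through $\log(1/v)$. The proof is in Appendix~\ref{pf:cap}.

\subsection{Statistical accuracy and computational cost}

\begin{condition}[SID]\label{cond:sid}
There is $\alpha_0\in(0,1)$ such that $\inf_{w\in\mathcal J(s_0)}V(\bt;w)\le\alpha_0V(\bt)$ for every node $\bt$ of depth less than $H$.
\end{condition}

\citet{chi2025} requires this inequality on every finite intersection of halfspaces, sparse or not. Condition~\ref{cond:sid} is weaker, so it covers all the functions treated there. These include indicators of $s_0$-sparse halfspaces and the $s_0$-dimensional XOR function of uniform binary features. Here is a further family with continuous features.

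\begin{example}\label{ex:poly}
Let $\mu$ be uniform on $[0,1]^p$ and let $m$ be a polynomial of degree at most $d$ in $s_0$ of the features, such as the pure interaction $\prod_{j\le s_0}(2x_j-1)$. Then Condition~\ref{cond:sid} holds with $\alpha_0$ depending only on $d$ and $s_0$.
\end{example}

Both examples are verified in Appendix~\ref{pf:examples}. For trees with sampled directions, we consider the following designs.

\begin{condition}[Design]\label{cond:design}
Either \textnormal{(a)} $\mu(\{0,1\}^p)=1$, or \textnormal{(b)} $\mu$ has a density $f\le D_{\max}$ with respect to a $\kappa$-regular probability measure $\nu$.
\end{condition}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:sid}, and let $\iota\in(0,1]$. Consider one of the following cases.
\begin{enumerate}
\item[\textnormal{(i)}] The tree is the ideal tree and $\mu$ is arbitrary. Put $\mathcal R=0$.
\item[\textnormal{(ii)}] Condition~\ref{cond:design}(a) holds and either sampler is used. Put $\mathcal R=0$ and $B_0=C_{s_0}s\binom{p}{s_0}$, where $C_{s_0}\ge1$ is a suitable constant depending only on $s_0$.
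\item[\textnormal{(iii)}] Condition~\ref{cond:design}(b) holds with $\nu$ Lebesgue measure, and the sampler is uniform. Put
\[
\mathcal R=2^Hs_0D_{\max}\iota,\qquad B_0=2s\binom{p}{s_0}\Big(\frac2\iota\Big)^{s_0-1}.
\]
\item[\textnormal{(iv)}] Condition~\ref{cond:design}(b) holds and the sampler is adapted. Put $L=\log(nD_{\max})+24\kappa sH$ and
\[
\mathcal R=\frac{\iota\,\nu\{f<\iota\}}{(1-\alpha_0)^2},\qquad
B_0=4s\binom{p}{s_0}\Gamma(L)\Big(\frac{4D_{\max}H^2L^3}{\alpha_0\iota}\Big)^{s_0-1}.
\]
\end{enumerate}
In cases \textnormal{(ii)--(iv)}, suppose that
\begin{equation}\label{eq:B}
B\ge8HB_0\log(8nHB_0),
\end{equation}
and let the tree be either the one-shot tree or a progressive tree satisfying Condition~\ref{cond:ties} and \eqref{eq:b}. Then, in all four cases,
\begin{equation}\label{eq:main}
\E\{[\widehat m_H(\X)-m(\X)]^2\}\le15\,\alpha_0^H\Var(m(\X))+CM^2\Big(\frac{2^Hs\log(np)}{n}+\mathcal R\Big).
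\end{equation}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. Cases (i)--(iii) cover all the trees and designs in the main theorem of \citet{chi2025}, with the improved estimation term. They need neither a growth condition on $p$ nor a lower bound on the probabilities of binary patterns. For $s=1$, case (i) concerns CART. It gives the bound of \citet{mazumder2023}, in expectation, without the factor $H^2$ and without assumptions on the density.

In case (iv), the parameter $\iota$ need not tend to zero. If $f\ge D_{\min}$, then the constant choice $\iota=D_{\min}$ already gives $\mathcal R=0$.

\begin{corollary}\label{cor:main}
Fix $s,\alpha_0,\kappa,K_0$ and $0<D_{\min}\le1\le D_{\max}$. Let $n\ge3$, $p\le n^{K_0}$ and
$H=\lceil\log(n/\log n)/\log(2/\alpha_0)\rceil$.
Assume Conditions~\ref{cond:sid} and \ref{cond:design}(b) with $f\ge D_{\min}$. Use the adapted sampler, Condition~\ref{cond:ties}(a), and the smallest $B$ and $b$ allowed by Theorem~\ref{thm:main}(iv) with $\iota=D_{\min}$. There is a constant $C'$, depending only on the fixed parameters, such that the one-shot and progressive trees satisfy
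\[
\E\{[\widehat m_H(\X)-m(\X)]^2\}\le C'M^2\Big(\frac{\log n}{n}\Big)^{\phi},
\qquad
B\le\#S\times b\le\binom{p}{s_0}e^{C'\sqrt{\log n\log\log n}} .
\]
The one-shot tree can be computed with $\binom{p}{s_0}n^{1+o(1)}$ expected operations on real numbers. If $p$ is fixed as well, then $\#S\times b=(\log n)^{O(1)}$, and $n(\log n)^{O(1)}$ expected operations suffice.
\end{corollary}

The proof is in Appendix~\ref{pf:cor}. Table~\ref{tab:compare} compares the guarantees. Its third row is Theorem~\ref{thm:main}(ii). The next two rows are case (iii) with $\iota=n^{-1/2}$ and $\iota=n^{-1}$, and the sixth is case (iv) with $\iota=n^{-\phi}$. The depth is optimized in each row.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Features & Sampler & Risk & $(\#S\times b)/\binom{p}{s_0}$\\
\midrule
\citet{chi2025} & binary & uniform & $n^{-\phi/2}$ & $n^{(1-\phi)/2}$\\
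\citet{chi2025} & $f\le D_{\max}$ & uniform & $n^{-\phi/2}$ & $n^{(s_0+3-\phi)/2}$\\
\midrule
Theorem~\ref{thm:main} & binary & either & $n^{-\phi}$ & $1$\\
Theorem~\ref{thm:main} & $f\le D_{\max}$ & uniform & $n^{-\phi/2}$ & $n^{(s_0-1)/2}$\\
Theorem~\ref{thm:main} & $f\le D_{\max}$ & uniform & $n^{-\phi}$ & $n^{s_0-1}$\\
Theorem~\ref{thm:main} & $f\le D_{\max}$ & adapted & $n^{-\phi}$ & $n^{\phi(s_0-1)}$\\
Corollary~\ref{cor:main} & $D_{\min}\le f\le D_{\max}$ & adapted & $n^{-\phi}$ & $1$\\
\bottomrule
\end{tabular}
\caption{Guarantees for the progressive tree, up to factors $n^{o(1)}$. Here $s$ is fixed, $p\le n^{K_0}$, and $f$ is the Lebesgue density of the features.}
\label{tab:compare}
\end{table}

\subsection{Cost of directions drawn without the data}

The next result applies to any distribution of directions that does not depend on the data, and to any way of assembling them into a tree. It covers the progressive tree with the uniform sampler, including its $B=\infty$ version, and the base learner of Forest-RC. For these trees, $\mathcal U$ is the set of all directions drawn.

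\begin{theorem}\label{thm:lower}
Let $p=s=s_0=d\ge2$, let $\mu$ be uniform on $[0,1]^d$, and let $x_0$ be the center of the cube. Let $\mathcal U$ be a random set of at most $B$ unit vectors, and let $1\le k<d$ be an integer. There is a unit vector $\gamma$ such that the following holds with probability at least $1/2$ for $m(x)=\one\{\gamma^\top(x-x_0)>0\}$. For every $N\ge1$ and every function $g$ that is constant on the leaves of a tree with at most $N$ leaves and split directions in $\mathcal U$,
\[
\norm{g-m}_\mu^2\ge c_d\,B^{-k/(d-k)}N^{-1/k},
\]
where $c_d>0$ depends only on $d$. Consequently, suppose that trees with at most $n$ leaves and directions in such a set have risk $O((\log n/n)^\phi)$ uniformly over $\gamma$. Then $B\ge n^{\phi^2d/6-1}$ for all large $n$.
\end{theorem}

These functions satisfy Condition~\ref{cond:sid} for every $\alpha_0$. On the same problems, Corollary~\ref{cor:main} uses $(\log n)^{O(1)}$ directions per node and $n(\log n)^{O(1)}$ operations in total, for every fixed $d$. The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{pf:lower}.

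\section{Discussion}\label{sec:disc}

Sparse oblique trees attain the same SID exponent as orthogonal trees. For binary features, and for densities bounded above and below, they do so at a cost per candidate support that is almost linear in $n$. With continuous features, the saving comes from letting the earlier splits shape the distribution of the new directions.

Several questions remain. We have not reduced the factor $\binom{p}{s_0}$. The SID class contains noisy sparse parities, so a cost of $p^{o(s_0)}n^{O(1)}$ would be a breakthrough for that problem. We do not claim that $\phi$ is the minimax exponent for every $\alpha_0$. Without a lower bound on the density, our cost still contains the factor $n^{\phi(s_0-1)}$, and we do not know whether this can be avoided. Finally, the constants and logarithmic factors in Theorem~\ref{thm:main}(iv) are large, and we have not evaluated the adapted sampler empirically.

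\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:level}}\label{pf:level}

For a function $g$, let
\begin{equation}\label{eq:excess}
\mathcal E(g)=\norm{g-m}_\mu^2,\qquad
\widehat{\mathcal E}(g)=\frac1n\sum_{i=1}^n\big\{(Y_i-g(\X_i))^2-(Y_i-m(\X_i))^2\big\}.
\end{equation}
Let $\mathcal F$ be the class of functions given by trees of depth $h+1$ with $s$-sparse splits and leaf values in $[-M,M]$. For $0<\theta\le1$, put
\[
Z_\theta=\sup_{g\in\mathcal F}\big(|\widehat{\mathcal E}(g)-\mathcal E(g)|-\theta\mathcal E(g)\big)_+ .
\]
Rounding the leaf values to multiples of $M/n$ changes each of $\mathcal E$ and $\widehat{\mathcal E}$ by at most $4M^2/n$. Halfspaces in $\R^s$ have VC dimension $s+1$. By Sauer's lemma, $s$-sparse splits therefore divide $2n$ given points in at most $p^s(2n+1)^{s+1}$ ways. Hence the rounded class has at most $\{p^s(2n+1)^{s+2}\}^{2^{h+1}}$ restrictions to any $2n$ points. Lemma~\ref{lem:offset} gives
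\begin{equation}\label{eq:Z}
\E Z_\theta\le\frac{\delta}{\theta}\quad(0<\theta\le1),\qquad\text{where }\delta=\frac{CM^22^hs\log(np)}{n}.
\end{equation}

Let $\mathcal F'\subseteq\mathcal F$ consist of the functions obtained by splitting each $\bt\in\widehat N_h$ with a direction in $\mathcal U(\bt)$ and an arbitrary real threshold. Then
\[
\inf_{g\in\mathcal F'}\mathcal E(g)=W,\qquad\text{where } W=\sum_{\bt\in\widehat N_h}\inf_{u\in\mathcal U(\bt)}V(\bt;u).
\]
Any real threshold divides the sample into the same two groups as some threshold $u^\top\X_i$. Also, the residual sum of squares is additive over nodes. Thus, on $\mathcal G$, we have $\widehat{\mathcal E}(\widehat m_{h+1})\le\widehat{\mathcal E}(g)$ for all $g\in\mathcal F'$. Since $\widehat m_{h+1}\in\mathcal F$, it follows that on $\mathcal G$,
\[
(1-\theta)\mathcal E(\widehat m_{h+1})\le(1+\theta)W+2Z_\theta .
\]
Put $x=\E[\one_{\mathcal G}\mathcal E(\widehat m_{h+1})]$ and $y=\E[\one_{\mathcal G}W]$. By \eqref{eq:Z}, $x-y\le\theta(x+y)+2\delta/\theta$ for all $0<\theta\le1$. If $x+y\le2\delta$, then $\sqrt x\le\sqrt{2\delta}$. Otherwise, the choice $\theta=\sqrt{2\delta/(x+y)}$ gives
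\[
x-y\le\sqrt{8\delta(x+y)}\le\sqrt{8\delta}\,(\sqrt x+\sqrt y).
\]
In both cases $\sqrt x\le\sqrt y+\sqrt{8\delta}$. \qed

\subsection{Proof of Theorem~\ref{thm:cap}}\label{pf:cap}

Fix a set $J$ of size $s_0$ that contains the support of $w$. The sampler draws this set with probability $1/\{s\binom{p}{s_0}\}$, and we condition on that event. Let $h<H$ be the depth of $\bt$, and let $I$ be as in the definition of the sampler. Put $D=\#I$ and $F=3sH$. Then
\[
D\le F/3,\qquad 2D+h\le F,\qquad L=\log(1/v)+8\kappa F\ge24 .
\]
All sets in the theorem depend only on the coordinates in $I$, so we work in $\R^I$. Hyperplanes are $\nu_I$-null, so we may replace $\bt$ by the closed polytope
\[
K=\{x\in\R^I:\ell_k(x)\ge0\text{ for }1\le k\le2D+h\}.
\]
Here the affine functions $\ell_k$ describe the $2D$ faces of the cube and the $h$ splits. The gradient $a_k$ of $\ell_k$ is a unit vector that belongs, up to sign, to the list used by the sampler. Put $\bar A=K\cap\{w^\top x\ge c\}$.

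We use two consequences of \eqref{eq:regular}. For a Borel set $E\subseteq[0,1]^I$, a point $z\in[0,1]^I$ and $0<\theta\le1$,
\begin{equation}\label{eq:homothety}
\nu_I(z+\theta(E-z))\ge\theta^{\kappa D}\nu_I(E),\qquad\text{and}\qquad\varrho_I\le2^{\kappa D}.
\end{equation}
The first follows by a change of variables. The second follows from
$1\ge2^{-D}\int_{[0,1]^I}\varrho_I((x+z)/2)\,dz\ge2^{-\kappa D}\varrho_I(x)$.
In particular, $\bar A$ has Lebesgue volume at least $v2^{-\kappa D}$.

\medskip\noindent\textbf{Step 1: A norm that describes the shape of $\bar A$.}
Let $\omega_k=\max_{\bar A}\ell_k$, which is positive because $\bar A$ has positive volume. Define
\[
\norm{y}_*=\max_k\frac{|a_k^\top y|}{\omega_k}.
\]
Each $\ell_k$ takes values in $[0,\omega_k]$ on $\bar A$, and $\omega_k\le1$ for the faces of the cube. Therefore
\begin{equation}\label{eq:outer}
\norm{x-x'}_*\le1\quad(x,x'\in\bar A),\qquad\norm{y}_2^2\le D\norm{y}_*^2\quad(y\in\R^I).
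\end{equation}
For each $k$, choose a point of $\bar A$ at which $\ell_k=\omega_k$, and let $z$ be the average of these points. Then $z\in\bar A$, and $\ell_k(z)\ge\omega_k/F$ for all $k$. Hence
\begin{equation}\label{eq:inner}
z+y\in K\qquad\text{whenever }\norm{y}_*\le1/F .
\end{equation}

\medskip\noindent\textbf{Step 2: Matrices that the sampler can draw.}
Call $k$ \emph{short} if $\omega_k\le1$. For short $k$, let $j_k\ge0$ be the integer with $1/2<2^{j_k}\omega_k\le1$. For a set $T$ of short indices, let
\[
G_T=\mathrm{Id}+\sum_{k\in T}4^{j_k}a_ka_k^\top .
\]
By \eqref{eq:outer},
\begin{equation}\label{eq:Gupper}
\norm{y}_{G_T}^2\le(D+\#T)\norm{y}_*^2\le2F\norm{y}_*^2 .
\end{equation}
So $\bar A$ lies in a translate of the ellipsoid $\{\norm{y}_{G_T}^2\le2F\}$. A Euclidean ball of radius $\rho$ has volume at most $e^{\pi\rho^2}$, because $\int e^{-\pi\norm{y}_2^2}dy=1$. Comparing volumes gives $v2^{-\kappa D}\le e^{2\pi F}(\det G_T)^{-1/2}$, and therefore
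\begin{equation}\label{eq:det}
\det G_T\le e^{2L}.
\end{equation}
Taking $T=\{k\}$ shows that $j_k\le L/\log2$, so that $(j_k+1)(j_k+2)\le4L^2$. The list used by the sampler has at most $F$ entries, and $8F\le L$. Thus, for every set $T$ of short indices,
\begin{equation}\label{eq:draw}
\Pp(G=G_T\mid J)\ge2^{-\#T-1}(4FL^2)^{-\#T}\ge\tfrac12L^{-3\#T}.
\end{equation}

\medskip\noindent\textbf{Step 3: A few constraints suffice.}
We claim that there are a set $T$ of short indices and a number $R\ge1$ such that
\begin{equation}\label{eq:sparse}
\norm{y}_*\le2R\norm{y}_{G_T}\ \text{ for all }y,\qquad L^{3\#T}R^{s_0-1}\le\Gamma(L).
\end{equation}
We give one construction for each term in the definition of $\Gamma(L)$.

For the first, let $\log R=\sqrt{3L\log L/s_0}$ and start from $T=\emptyset$. As long as some $k$ satisfies $\norm{a_k}_{G_T^{-1}}>2R\omega_k$, add it to $T$. Such an index is short, since $\norm{a_k}_{G_T^{-1}}\le1$. It is not already in $T$, since $k\in T$ implies $G_T\succeq4^{j_k}a_ka_k^\top$, and hence $\norm{a_k}_{G_T^{-1}}\le2^{-j_k}<2\omega_k$. Adding it multiplies the determinant by
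\[
1+4^{j_k}\norm{a_k}_{G_T^{-1}}^2>R^2 .
\]
By \eqref{eq:det}, the process stops with $\#T\le L/\log R$. At that point, every $k$ satisfies $|a_k^\top y|\le\norm{a_k}_{G_T^{-1}}\norm{y}_{G_T}\le2R\omega_k\norm{y}_{G_T}$. This is the first inequality in \eqref{eq:sparse}. Moreover,
\[
\log\big(L^{3\#T}R^{s_0-1}\big)\le\frac{3L\log L}{\log R}+s_0\log R=2\sqrt{3s_0L\log L}\le4\sqrt{s_0L\log L}.
\]

For the second, choose $D$ of the vectors $a_k/\omega_k$ whose determinant is largest in absolute value. They form a basis of $\R^I$. By Cramer's rule, every $a_k/\omega_k$ has coefficients in $[-1,1]$ in this basis. Let $T$ consist of the short indices in the basis. Each index $k$ in the basis satisfies $|a_k^\top y|/\omega_k\le2\norm{y}_{G_T}$. This follows from $1/\omega_k<2^{j_k+1}$ if $k$ is short, and from $G_T\succeq\mathrm{Id}$ otherwise. So the first inequality in \eqref{eq:sparse} holds with $R=D$. Since $\#T\le D\le\min(p,L)$ and $s_0\le p$, we also have $L^{3\#T}R^{s_0-1}\le L^{4p}$. The claim follows.

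\medskip\noindent\textbf{Step 4: The probability of an accurate direction.}
Fix $T$ and $R$ as in \eqref{eq:sparse}. Put
\[
\tau=\frac{\eta}{\kappa F}\le\frac13,\qquad\vartheta=\frac{\tau}{2RF^2},\qquad\text{so that}\quad\frac\vartheta2\ge\frac{\eta}{RL^3}.
\]
For $y\in\R^J$ we have $\norm{y}_{G^{-1}}=\norm{Q^{1/2}y}_2$. Consider the event that the sampler draws $J$, that $G=G_T$, and that $\xi$ is within distance $\vartheta$ of the unit vector $Q^{1/2}w/\norm{w}_{G^{-1}}$. By \eqref{eq:draw}, Lemma~\ref{lem:sphere} and \eqref{eq:sparse}, its probability is at least
\[
\frac{1}{s\binom{p}{s_0}}\cdot\frac{L^{-3\#T}}{2}\cdot\frac12\Big(\frac{\eta}{RL^3}\Big)^{s_0-1}
\ge\Big[4s\binom{p}{s_0}\Gamma(L)\Big]^{-1}\Big(\frac{\eta}{L^3}\Big)^{s_0-1}.
\]
On this event, the positive multiple $\tilde u=\norm{w}_{G^{-1}}Q^{-1/2}\xi$ of the returned direction satisfies
\begin{equation}\label{eq:close}
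\norm{\tilde u-w}_{G^{-1}}\le\vartheta\norm{w}_{G^{-1}} .
\end{equation}

\medskip\noindent\textbf{Step 5: An accurate direction cuts off almost the same set.}
We work on the event of Step 4. Let $x^*$ maximize $w^\top x$ over $K$, and put $\Delta=w^\top x^*-c$. Then $x^*\in\bar A$. By \eqref{eq:inner} and \eqref{eq:sparse}, $K$ contains $z+y$ whenever $\norm{y}_G\le1/(2RF)$. As $w^\top z\ge c$, this gives
\[
\Delta\ge\frac{\norm{w}_{G^{-1}}}{2RF}.
\]
Combining this with \eqref{eq:outer}, \eqref{eq:Gupper} and \eqref{eq:close}, we obtain for $x\in\bar A$ that
\begin{equation}\label{eq:osc}
|(\tilde u-w)^\top(x^*-x)|\le\vartheta\cdot2RF\Delta\cdot\sqrt{2F}\le\tau\Delta .
\end{equation}

For $x\in K$, let $U(x)=w^\top(x^*-x)/\Delta\ge0$ and $U'(x)=\tilde u^\top(x^*-x)/\Delta$. Inequality \eqref{eq:osc} says that $|U'-U|\le\tau$ wherever $U\le1$. If $U(x)>1$, apply it to the point $x^*+(x-x^*)/U(x)$, which lies in $\bar A$ by convexity. We conclude that
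\begin{equation}\label{eq:UU}
|U'-U|\le\tau\max(1,U)\qquad\text{on }K .
\end{equation}
Let $E(\rho)=\{x\in K:U(x)<\rho\}$ and $A'=\{x\in K:U'(x)<1\}$. Up to null sets, $A=E(1)$, and $A'=\bt\cap\{u^\top x>c'\}$ for some $c'$. By \eqref{eq:UU}, both $E(1)$ and $A'$ contain $E(1-\tau)$ and are contained in $E(1/(1-\tau))$.

The homothety with center $x^*$ and ratio $1-\tau$ maps $E(\rho)$ into $E((1-\tau)\rho)$. Put $\lambda=(1-\tau)^{\kappa D}$, so that $\lambda\ge1-\kappa D\tau\ge1-\eta/3$. By \eqref{eq:homothety},
\[
\nu_I(E(1-\tau))\ge\lambda\,\nu(A),\qquad\nu_I\big(E(1/(1-\tau))\big)\le\lambda^{-1}\nu(A).
\]
Therefore $\nu(A\triangle A')\le(\lambda^{-1}-\lambda)\nu(A)$. Since $\lambda\ge2/3$, we have $\lambda^{-1}-\lambda\le\frac52(1-\lambda)\le\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $\beta=(1+1/H)\sqrt{\alpha_0}$. For a node $\bt$, define
\[
\epsilon(\bt)=\frac5n+
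\begin{cases}
0&\text{in cases (i) and (ii)},\\
8s_0D_{\max}\iota&\text{in case (iii)},\\
4\iota\,\nu(\bt\cap\{f<\iota\})&\text{in case (iv)}.
\end{cases}
\]
Call a direction $u$ \emph{good for $\bt$} if
\begin{equation}\label{eq:good}
V(\bt;u)^{1/2}\le\beta V(\bt)^{1/2}+M\epsilon(\bt)^{1/2}.
\end{equation}
For this it suffices that $V(\bt;u)\le\alpha_0V(\bt)+M^2\epsilon(\bt)$.

\medskip\noindent\textbf{Step 1: One seed at a fixed node.}
Fix a node $\bt$ of depth less than $H$. By Condition~\ref{cond:sid}, there is $(w,c)\in\mathcal J(s_0)\times\R$ with
\begin{equation}\label{eq:target}
V(\bt;w,c)\le\alpha_0V(\bt)+M^2/n .
\end{equation}
In particular, $w$ is good for $\bt$, which is all we need in case (i). We show that in cases (ii)--(iv), one seed produces a good direction with probability at least $1/B_0$. Let $J$ be a set of size $s_0$ containing the support of $w$. It is drawn with probability $1/\{s\binom{p}{s_0}\}$.

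\emph{Case (ii).} We may increase $c$ slightly, without changing the induced partition of $\{0,1\}^J$, so that no vertex lies on the hyperplane. All unit vectors of $\R^J$ near $w$ then induce the same partition. So the directions that realize this partition with some threshold have positive spherical measure, and all of them are good. There are only finitely many partitions of $\{0,1\}^{s_0}$. Hence this measure is at least $2/C_{s_0}$ for a constant $C_{s_0}$ depending only on $s_0$. The adapted sampler coincides with the uniform one when $r=0$, which has probability $1/2$. The claim follows for both samplers.

\emph{Case (iii).} Given $J$, Lemma~\ref{lem:sphere} shows that $\norm{u-w}_2\le\iota$ with probability at least $\frac12(\iota/2)^{s_0-1}$. On this event, the splits $(u,c)$ and $(w,c)$ disagree only where $|w^\top x-c|\le\iota\sqrt{s_0}$. Some coordinate of $w$ has absolute value at least $s_0^{-1/2}$. Integrating over that coordinate first shows that this part of the cube has volume at most $2s_0\iota$. Using the two optimal constants of $(w,c)$ on the children of $(u,c)$ gives
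\[
V(\bt;u,c)\le V(\bt;w,c)+8M^2s_0D_{\max}\iota .
\]
So $u$ is good by \eqref{eq:target}.

\emph{Case (iv).} Hyperplanes are $\mu$-null. After changing the sign of $(w,c)$ if necessary, we may assume that $A=\bt\cap\{w^\top x>c\}$ has $\mu(A)\le\mu(\bt)/2$.

Suppose first that $\mu(A)\le1/n$ or $\mu(A)<\iota\nu(A)/2$. In the latter case, $\nu(A\cap\{f\ge\iota\})\le\mu(A)/\iota<\nu(A)/2$, and so $\nu(A)\le2\nu(A\cap\{f<\iota\})$. In either case,
\[
\mu(A)\le1/n+\iota\,\nu(\bt\cap\{f<\iota\}).
\]
Using the optimal constant of $\bt\setminus A$ on all of $\bt$, we get for every direction $u$ that
\[
V(\bt;u)\le V(\bt)\le V(\bt\setminus A)+4M^2\mu(A)\le\alpha_0V(\bt)+M^2\epsilon(\bt).
\]
Thus every direction is good.

Otherwise, $1/(nD_{\max})\le\nu(A)\le2\mu(A)/\iota$. Apply Theorem~\ref{thm:cap} with $v=1/(nD_{\max})$ and $\eta=\alpha_0\iota/(4D_{\max}H^2)$. Both are at most one, because $D_{\max}\ge1$. With probability at least $1/B_0$, there is a set $A'=\bt\cap\{u^\top x>c'\}$ with
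\[
\mu(A\triangle A')\le D_{\max}\eta\,\nu(A)\le\frac{\alpha_0\,\mu(A)}{2H^2}.
\]
Let $m_1$ and $m_2$ be the $\mu$-averages of $m$ on $A$ and on $\bt\setminus A$. The variance decomposition gives
\[
V(\bt)\ge\frac{\mu(A)\mu(\bt\setminus A)}{\mu(\bt)}(m_1-m_2)^2\ge\frac{\mu(A)}{2}(m_1-m_2)^2 .
\]
Hence the squared $L^2(\mu)$ distance between $m_1\one_A+m_2\one_{\bt\setminus A}$ and $m_1\one_{A'}+m_2\one_{\bt\setminus A'}$ is
\[
(m_1-m_2)^2\mu(A\triangle A')\le\alpha_0V(\bt)/H^2 .
\]
By the triangle inequality, $V(\bt;u)^{1/2}\le V(\bt;w,c)^{1/2}+\{\alpha_0V(\bt)\}^{1/2}/H$. Together with \eqref{eq:target}, this proves \eqref{eq:good}.

\medskip\noindent\textbf{Step 2: All reachable nodes simultaneously.}
Consider cases (ii)--(iv), and condition on the data. The nodes of the tree depend on the seeds, so Step 1 cannot be applied to them directly. However, each internal node is specified by a path of fewer than $H$ steps, where a step consists of a label and a choice of child. There are at most $(2nB)^H$ such paths.

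For a fixed path, the node is a function of the data and of the seeds named in its labels. At least $B-H$ other seeds are independent of this node. By Step 1 and a union bound, the probability that some path leads to a node $\bt$ with no good direction in $\mathcal U_B(\bt)$ is at most
\begin{equation}\label{eq:union}
\exp\{H\log(2nB)-(B-H)/B_0\}.
\end{equation}
By \eqref{eq:B}, $B\ge2H$. The inequality $\log x\le x$ gives $H\log(2nB)\le H\log(8nHB_0)+B/(4B_0)$. So the exponent in \eqref{eq:union} is at most $H\log(8nHB_0)-B/(4B_0)$, which is at most $-\log n$ by \eqref{eq:B}.

Let $\mathcal G$ be the event that the tree is greedy over $\mathcal U_B$ and that $\mathcal U_B(\bt)$ contains a good direction for each internal node $\bt$. By the preceding bound and Proposition~\ref{prop:memory}, $\Pp(\mathcal G^c)\le2/n$. In case (i), the corresponding event with $\mathcal U(\bt)=\mathcal J(s)$ always holds.

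\medskip\noindent\textbf{Step 3: Recursion over the levels.}
Let $r_0^2=\Var(m(\X))=V([0,1]^p)$, and let $r_h^2=\E[\one_{\mathcal G}\norm{\widehat m_h-m}_\mu^2]$ for $h\ge1$. Since $\widehat m_h$ is constant on the nodes of $\widehat N_h$, we have $\sum_{\bt\in\widehat N_h}V(\bt)\le\norm{\widehat m_h-m}_\mu^2$. Since these nodes are disjoint,
\[
\sum_{\bt\in\widehat N_h}\epsilon(\bt)\le2^h(5/n+\epsilon_1)+\epsilon_2 .
\]
Here $\epsilon_1=8s_0D_{\max}\iota$ in case (iii), $\epsilon_2=4\iota\,\nu\{f<\iota\}$ in case (iv), and each is zero in the other cases. Theorem~\ref{thm:level}, \eqref{eq:good} and Minkowski's inequality give
\[
r_{h+1}\le\beta r_h+CM2^{h/2}\Big(\frac{s\log(np)}{n}+\epsilon_1\Big)^{1/2}+M\epsilon_2^{1/2},\qquad0\le h<H .
\]
We have $\beta^j\le e\,\alpha_0^{j/2}$ for $j\le H$, and $\sum_{j\ge0}\alpha_0^{j/2}\le2/(1-\alpha_0)$. Iterating therefore yields
\[
r_H\le e\,\alpha_0^{H/2}r_0+CM2^{H/2}\Big(\frac{s\log(np)}{n}+\epsilon_1\Big)^{1/2}+\frac{2eM\epsilon_2^{1/2}}{1-\alpha_0}.
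\]
The risk is at most $r_H^2+4M^2\Pp(\mathcal G^c)$. Since $2e^2<15$, inequality \eqref{eq:main} follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

In this proof, $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line. Area means $(d-1)$-dimensional volume and is denoted by $|\cdot|$.

\medskip\noindent\textbf{Step 1: Choice of $\gamma$.}
Let $\mathcal U^+=\mathcal U\cup\{e_1,\dots,e_d\}$. The squared distance from a uniform unit vector to a fixed $k$-dimensional subspace has the $\mathrm{Beta}((d-k)/2,k/2)$ law. So its distance to a subspace of dimension at most $k$ is below $\theta$ with probability at most $C_d\theta^{d-k}$. At most $(B+d)^k$ subspaces are spanned by between one and $k$ elements of $\mathcal U^+$. Take $\theta=c_dB^{-k/(d-k)}$ with $c_d$ small. By a union bound and Fubini's theorem, there is a fixed $\gamma$ such that, with probability at least $1/2$,
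\begin{equation}\label{eq:far}
\gamma\text{ is at distance at least }\theta\text{ from the span of any }k\text{ or fewer elements of }\mathcal U^+ .
\end{equation}
Assume \eqref{eq:far} from now on.

\medskip\noindent\textbf{Step 2: Leaves with a large cross-section.}
Let $\Sigma=\{x\in[0,1]^d:\gamma^\top(x-x_0)=0\}$, so that $|\Sigma|\ge c_d$. Replace each leaf by the polytope defined by the corresponding non-strict inequalities. This changes it by a $\mu$-null set. Call a leaf $\bt$ large if $\sigma=\bt\cap\Sigma$ has $|\sigma|\ge|\Sigma|/(2N)$. The areas of the cross-sections of the large leaves sum to at least $|\Sigma|/2$.

Fix a large leaf. By John's theorem, the $(d-1)$-dimensional convex body $\sigma$ contains an ellipsoid of area at least $(d-1)^{-(d-1)}|\sigma|$. Its semi-axes $\rho_1\le\dots\le\rho_{d-1}\le\sqrt d$ have product at least $c_d/N$. Hence $\rho_k\ge c_dN^{-1/k}$. Let $W$ be the span of $\gamma$ and the $k-1$ shortest axes. Then $\dim W=k$, and $\sigma$ contains a translate of the ball of radius $\rho_k$ in $W^\perp$.

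\medskip\noindent\textbf{Step 3: A large leaf extends to both sides of $\Sigma$.}
Let $x^*$ maximize $\gamma^\top x$ over $\bt$, and put $\Delta=\gamma^\top(x^*-x_0)$. By linear programming duality and Carath\'eodory's theorem, $\gamma=v_1+\dots+v_d$, where each $v_j$ is a nonnegative multiple of the outer normal of a constraint active at $x^*$. In particular, each $v_j$ is parallel to an element of $\mathcal U^+$.

For $x\in\sigma$, the numbers $v_j^\top(x^*-x)$ are nonnegative and sum to $\Delta$. So $v_j^\top x$ varies by at most $\Delta$ on $\sigma$. Writing $v_j'$ for the orthogonal projection of $v_j$ onto $W$, we obtain
\[
\norm{v_j-v_j'}_2\le\Delta/(2\rho_k).
\]
Since $\gamma\in W$, we have $\gamma=\sum_jv_j'$. Among the $v_j'$, choose a basis $\{v_j':j\in T\}$ of their span that has maximal volume. Then $\#T\le k$. By Cramer's rule, $\gamma=\sum_{j\in T}\lambda_jv_j'$ with $|\lambda_j|\le d$. Now \eqref{eq:far} gives
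\[
\theta\le\Big\lVert\gamma-\sum_{j\in T}\lambda_jv_j\Big\rVert_2\le\frac{kd\Delta}{2\rho_k},
\]
so $\Delta\ge c_d\theta N^{-1/k}$. The cone with base $\sigma$ and apex $x^*$ lies in $\bt$ and has volume $|\sigma|\Delta/d$. The same argument applies to $-\gamma$. Thus both $\bt\cap\{m=1\}$ and $\bt\cap\{m=0\}$ have volume at least $c_d|\sigma|\theta N^{-1/k}$.

\medskip\noindent\textbf{Step 4: Conclusion.}
On a leaf whose two parts have volumes $y_0$ and $y_1$, any constant has integrated squared error at least $y_0y_1/(y_0+y_1)\ge\frac12\min(y_0,y_1)$. Summing over the large leaves gives $\norm{g-m}_\mu^2\ge c_d\theta N^{-1/k}$. This is the first assertion.

For the second, let $k=\lceil2/\phi\rceil\le3/\phi$. If $k\ge d$, then $\phi^2d/6<1$ and there is nothing to prove. Otherwise, the first assertion with $N=n$ forces $B^{k/(d-k)}\ge n^{\phi/2-o(1)}$. Since $\phi(d-k)/(2k)\ge\phi^2d/6-1/2$, the result follows. \qed

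\section{Proofs of the Proposition, the Corollary, and the Examples}

\subsection{Proof of Proposition~\ref{prop:memory}}\label{pf:memory}

Fix the data and the seeds, and assume first Condition~\ref{cond:ties}(a). Let $(q_{\bt},i_{\bt})$ be the label at the internal node $\bt$ of the one-shot tree with the same tie rule. Divide the first $Hb_0$ iterations into $H$ consecutive blocks of length $b_0=\lceil(B/\#S)\log(2^Hn)\rceil$. Consider the event that, for each $h<H$ and each one-shot node $\bt$ of depth $h$, the seed index $q_{\bt}$ is drawn in block $h+1$. It fails with probability at most $2^H(1-\#S/B)^{b_0}\le1/n$.

On this event, we show by induction that the two trees have the same labels at all depths less than $h$, at every iteration from the end of block $h$ onward. There is nothing to prove for $h=0$. If the statement holds for $h$, then the two trees have the same nodes of depth $h$ throughout block $h+1$ and afterwards. At such a node $\bt$, the label $(q_{\bt},i_{\bt})$ is preferred to every other label. It is therefore selected as soon as $q_{\bt}$ is drawn. It is then stored, and selected again at each later iteration. This proves the statement for $h+1$. The case $h=H$ gives the proposition.

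Under Condition~\ref{cond:ties}(b), the loss of a label depends on the node only through the observations in it, and all optimal labels divide those observations in the same way. The same induction applies when nodes are identified with their sets of observations. Once a node has received an optimal label, the stored label ensures that its next label is again optimal. Its observations are then divided in the same way at all later iterations. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{pf:cor}

The choice of $H$ gives $\alpha_0^H\le(\log n/n)^\phi$ and $2^H\le2(n/\log n)^{1-\phi}$. With $\iota=D_{\min}$ we have $\mathcal R=0$, so the risk bound follows from \eqref{eq:main}.

Both $H$ and $L$ are $O(\log n)$. Hence $B_0\le\binom{p}{s_0}\Gamma(L)(\log n)^{O(1)}$ and $\log B_0=O(\log n)$. The smallest $B$ in \eqref{eq:B} is $O(B_0\log^2n)$. The smallest $b$ in \eqref{eq:b} satisfies
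\[
B\le\#S\times b\le HB\{1+\log(2^Hn)\}=O(B\log^2n).
\]
The two bounds on $\#S\times b$ now follow from the two terms in the definition of $\Gamma(L)$.

For the running time, we count arithmetic operations, square roots, comparisons and draws from standard one-dimensional distributions. The matrices in the sampler have dimension at most $sH$. The variables $r$ and $\log(j_l+2)$ have bounded expectations, and $4^{j_l}$ is computed by repeated squaring. We may replace $Q^{-1/2}$ by a Cholesky factor of $Q^{-1}$, which does not change the law of the direction. So one direction costs $(\log n)^{O(1)}$ expected operations, and there are at most $2^HB=O(nB)$ directions in total.

At a node that contains observations, an optimal threshold can always be found among their projections. We order the labels so that these thresholds come first. For each seed, projecting and sorting the observations within the nodes of one level, and scanning their partial sums, takes $O(n(s+\log n))$ operations. The total expected cost is therefore $nB(\log n)^{O(1)}$. \qed

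\subsection{Proofs for Examples~\ref{ex:design} and \ref{ex:poly}}\label{pf:examples}

\emph{Example~\ref{ex:design}.} Integrating out the other coordinates shows that $\varrho_I(y)\ge e^{-L_0\norm{x-y}_1}\varrho_I(x)$. For $y=z+\theta(x-z)$ we have $\norm{x-y}_1\le(1-\theta)\#I$. Since $e^{-(1-\theta)}\ge\theta$, inequality \eqref{eq:regular} holds with $\kappa=1+L_0$. \qed

\medskip\noindent\emph{Example~\ref{ex:poly}.} We use the following standard facts about log-concave laws on Euclidean spaces \citep{borell1974}. The class is closed under affine images and weak limits. A member with nonsingular covariance has a density. In a fixed dimension, the members with mean zero and identity covariance, called isotropic, have uniformly bounded moments of every order.

Let $\bt$ be a node with $V(\bt)>0$. The quantity $1-V(\bt;w,c)/V(\bt)$ is the squared correlation of $m(\X)$ and $\one\{w^\top\X>c\}$ given $\X\in\bt$, taken to be zero for a trivial split. The conditional law of the $s_0$ relevant features is log-concave. An affine change of these features makes it isotropic, while preserving halfspaces and polynomials of degree at most $d$. We may also normalize the polynomial to have no constant term and a coefficient vector of unit length.

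Suppose that no $\alpha_0<1$ works for all such nodes and polynomials. Then there are isotropic log-concave laws $\lambda_l$ on $\R^{s_0}$ and normalized polynomials $g_l$ such that $\operatorname{Cov}_{\lambda_l}(g_l,\one_A)\to0$ for every halfspace $A$. Along a subsequence, $g_l$ converges to a nonconstant polynomial $g$, and $\lambda_l$ converges weakly, with all moments, to an isotropic log-concave law $\lambda$. Since $\lambda$ has a density, $\operatorname{Cov}_\lambda(g,\one_A)=0$ for every halfspace $A$. By the Cram\'er--Wold theorem, the signed measure $(g-\int g\,d\lambda)\,d\lambda$ is zero. So $g$ is constant on a set of positive volume, which is a contradiction. \qed

\section{Auxiliary Lemmas}

The first lemma is a form of the offset symmetrization argument of \citet{liang2015}.

\begin{lemma}\label{lem:offset}
Let $\mathcal F$ be a class of functions from $[0,1]^p$ to $[-M,M]$ with at most $\Pi$ distinct restrictions to any $2n$ points. With the notation \eqref{eq:excess}, for $0<\theta\le1$,
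\[
\E\sup_{g\in\mathcal F}\big(|\widehat{\mathcal E}(g)-\mathcal E(g)|-\theta\mathcal E(g)\big)_+\le\frac{50M^2\log(2\Pi+1)}{\theta n}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $M=1$. Let $P$ be the law of $(\X,Y)$, and let $P_n$ be the empirical law. We first show that if a class $\Psi$ of bounded functions has at most $\Pi'$ restrictions to any $2n$ points, then for every $\gamma>0$,
\begin{equation}\label{eq:offset}
\E\sup_{\psi\in\Psi}\big\{(P_n-P)\psi-\gamma(P_n+P)\psi^2\big\}\le\frac{\log\Pi'}{\gamma n}.
\end{equation}
Let $\psi_i$ and $\psi_i'$ be the values of $\psi$ on the sample and on an independent copy, and let $\sigma_i$ be independent random signs. By Jensen's inequality and symmetry, the left side of \eqref{eq:offset} is at most $n^{-1}\E\sup_\psi T_\psi$, where
\[
T_\psi=\sum_{i=1}^n\big\{\sigma_i(\psi_i-\psi_i')-\gamma(\psi_i^2+\psi_i'^2)\big\}.
\]
Given both samples, the expectation of $e^{\gamma T_\psi}$ is at most one, because $\cosh x\le e^{x^2/2}$ and $(\psi_i-\psi_i')^2\le2(\psi_i^2+\psi_i'^2)$. There are at most $\Pi'$ distinct variables $T_\psi$. Jensen's inequality then gives $\E\sup_\psi T_\psi\le\gamma^{-1}\log\Pi'$, which proves \eqref{eq:offset}.

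Let $\psi_g(x,y)=(y-g(x))^2-(y-m(x))^2$. Then $P\psi_g=\mathcal E(g)$, $P_n\psi_g=\widehat{\mathcal E}(g)$, $|\psi_g|\le4$ and $P\psi_g^2\le16\mathcal E(g)$. Take $\Psi=\{0\}\cup\{\pm\psi_g:g\in\mathcal F\}$ and $\Pi'=2\Pi+1$. Apply \eqref{eq:offset} to the class of squares with $\gamma=1/48$, and use $\psi^4\le16\psi^2$. This gives
\[
\E\sup_{\psi\in\Psi}(P_n\psi^2-2P\psi^2)\le\frac{72\log\Pi'}{n}.
\]
Now let $\gamma=\theta/48$. Adding $\gamma$ times the last inequality to \eqref{eq:offset} yields
\[
\E\sup_{\psi\in\Psi}\Big\{(P_n-P)\psi-\frac{\theta}{16}P\psi^2\Big\}\le\Big(\frac{48}{\theta}+\frac{3\theta}{2}\Big)\frac{\log\Pi'}{n}\le\frac{50\log\Pi'}{\theta n}.
\]
The lemma follows because $P\psi_g^2\le16\mathcal E(g)$.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $\xi$ be uniform on the unit sphere of $\R^k$, let $y$ be a unit vector, and let $0<\vartheta\le1$. Then $\Pp(\norm{\xi-y}_2\le\vartheta)\ge\frac12(\vartheta/2)^{k-1}$.
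\end{lemma}

\begin{proof}
For $k=1$ the probability is $1/2$. For $k\ge2$, it is at least the probability that the angle between $\xi$ and $y$ is at most $\vartheta$. Put $\lambda=2\vartheta/\pi$, which lies in $[\vartheta/2,1]$. Since $\sin(\lambda x)\ge\lambda\sin x$ on $[0,\pi/2]$, that probability is
\[
\frac{\int_0^{\vartheta}\sin^{k-2}x\,dx}{2\int_0^{\pi/2}\sin^{k-2}x\,dx}\ge\frac{\lambda^{k-1}}{2}.\qedhere
\]
\end{proof}

\end{document}
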